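# Cross-Fitting Arbitrary Learners in Spatial Autoregressions: Multiscale Buffers and the Required Number of Fits

Claude

*Autonomous unpublished manuscript*

## Abstract

With independent data, cross-fitting allows any sufficiently accurate learner to be used in double/debiased machine learning (DML). In a spatial autoregression (SAR), shocks travel along paths of every length, so buffers generally do not restore independence. This paper determines how small the resulting leakage can be made for the worst learner. I construct a design with $K$ fits whose training sets omit random buffers of many sizes. If the fitted score has $L^q$ error $r$ for some $q>2$, its leakage is of order at most $r(n^{-1/2}+K^{-a})$, where $a=1/s-1/2$. Here $s<1$ is a summability exponent of a known bound on the spatial multiplier. The network has bounded degree, the disturbance has a Gaussian component, and the weights and bounded means are smooth local functions of latent Gaussian variables. The weights may be endogenous, and no stability or complexity condition is placed on the learner.

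Over this class of models, no design with nonnegative, nearly balanced evaluation weights and training sets of order $n$ can improve the exponent $a$. On regular expander graphs, every such design with bounded $K$ has worst-case leakage of order $r$. For local orthogonal scores satisfying standard regularity conditions, the proposed design gives root-$n$ inference at the nuisance rate $o(n^{-1/4})$ with slightly more than $\sqrt n$ fits.

**Keywords:** Spatial autoregression; double machine learning; cross-fitting; network dependence; endogenous spatial weights; expander graphs.

**JEL Codes:** C14, C21, C31, C45.

## 1 Introduction

Much of the appeal of DML is that the nuisance learner can be treated as a black box. With independent observations, a score with estimation error $r$ contributes an empirical-process term of order $r/\sqrt n$ after cross-fitting, however the learner was built (Chernozhukov et al., 2018). I call this term the *leakage*.

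Lee (2026) brings DML to SAR models whose weights are learned from endogenous characteristics. That paper uses a fixed number of evaluation blocks, each surrounded by a guard region, and controls leakage along the direction produced by a particular learner. Its primitive conditions require a sieve of limited dimension, stability of the fit under perturbations of the data, and increasing-domain spatial geometry. This leaves open whether the black-box guarantee survives simultaneous feedback, and what design would deliver it.

There are two obstacles. First, neighborhoods in a network may grow exponentially, so a growing guard around a large evaluation block can remove almost the whole sample. Second, using many small blocks creates a different problem. Suppose the errors $\xi_i$ are independent signs and the leave-one-out fit for unit $i$ has error $r\prod_{j\ne i}\xi_j$. The average product of this error with $\xi_i$ is $\pm r$, although every fit is independent of the unit it evaluates.

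I address both obstacles by deleting buffers at random. Each training set omits a few large buffers and many smaller ones. A unit is evaluated when it lies at the center of a largest deleted buffer and no other deleted buffer touches the data in its score. The large buffers limit what the learner knows about that unit. The smaller ones are used to bound how much the errors of different fits can reinforce one another.

The paper makes four contributions.

First, Theorem 1 bounds the leakage of this design for an arbitrary dependent sample. The only dependence condition compares the data in *one* score with the data outside its buffers. The theorem requires no geometry, stationarity, or learner stability.

Second, Theorem 2 verifies this condition for SAR models with random endogenous weights on bounded-degree graphs, under the smoothness, Gaussian-component, and multiplier assumptions of Section 2.1. With $K$ fits, the leakage is then at most a constant times
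$$
r\,\bigl(n^{-1/2}+K^{-a}\bigr),\qquad a=\frac1s-\frac12>\frac12 .
$$
Thus $n^{1/(2a)}=o(n)$ fits recover the independent-data order $r/\sqrt n$. The multiplier assumption holds for the row-normalized adjacency matrix of every undirected bounded-degree graph and every $|\rho_0|<1$.

Third, Theorem 3 shows that the exponent $a$ is sharp in the worst case over these models. The lower bound covers all choices of folds and guards with training sets of order $n$ and nonnegative, nearly balanced evaluation weights. On an expander, a bounded number of fits can destroy root-$n$ consistency for any learning rate slower than $n^{-1/2}$. At the rate $n^{-1/4}$, the required number of fits is $n^{1/(4a)}$ up to an arbitrarily small change in the exponent. This exponent approaches $1/2$ as $s\uparrow1$.

Fourth, Theorem 4 gives asymptotic normality and a consistent variance estimator for local orthogonal scores that are affine in the target parameter. Accuracy of the learner is an assumption, as it is in DML with independent data.

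Section 1.1 reviews earlier work. Section 2 describes the model and the design. Section 3 states the results, and Section 4 concludes. Proofs are in the Appendix.

### 1.1 Related Literature

**Cross-fitting with dependent observations.** Existing designs remove training observations that are close to the evaluation fold. Examples include Chiang et al. (2022) for multiway clustering, Semenova et al. (2023) for weakly dependent panels, and Emmenegger et al. (2025) and Yu et al. (2026) for networks with local dependence or neighborhood interference. These arguments use exact independence, or a coupling of well-separated blocks. A SAR on an expander offers neither. Gradina (2026) studies fold assignment on networks and panels.

Balkus et al. (2026) argue that ordinary random folds often suffice with correlated units. Their main theorem centers the empirical process at the conditional law of the evaluation data given the training data. I center it at the population law, to which orthogonality conditions refer. The lower bound below comes from the difference between these two centerings.

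**Restrictions on the learner.** Chen et al. (2022) replace sample splitting by algorithmic stability. Cao and Leung (2025) extend this approach to spatial and network data. They require the fit to change by $o(n^{-1/2})$ when neighborhoods are resampled. They also document how buffers deplete training samples on networks, and describe the general modification of cross-fitting for dependent data as an open question. Theorem 1 gives an answer under a single-unit dependence condition. Relative to Lee (2026), I remove the restrictions on sieve dimension, learner stability, and Euclidean geometry, at the price of stronger distributional assumptions on the innovations.

**Methods.** Bounding the bias of an adaptively chosen statistic by a divergence is due to Russo and Zou (2016) and Xu and Raginsky (2017). Soloff et al. (2024) show that random subsampling stabilizes arbitrary algorithms. The proof of Theorem 1 averages the increments of a bounded monotone quantity over a random sampling intensity. That device is borrowed from the conditioning arguments of Montanari (2008) and Raghavendra and Tan (2012). Theorem 2 uses Gaussian rotation (Pisier, 1986). To my knowledge, the multiscale design, its leakage bound, and the trade-off between leakage and the number of fits are new.

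## 2 Theoretical Framework

**Notation.** For a set $T\subseteq\{1,\dots,n\}$, a subscript $T$ selects the corresponding coordinates. Euclidean, operator, and Frobenius norms are $\|\cdot\|_2$, $\|\cdot\|_{\rm op}$, and $\|\cdot\|_F$. Norms of random variables are written $\|\cdot\|_{L^p}$. Inequalities between vectors or matrices are entrywise. Constants $c,C>0$ may change between lines. They may depend on moment exponents and on the constants in the assumptions, but not on $n$, $K$, or the learner.

### 2.1 Cross-Sectional SAR Model

The units are the vertices of a known undirected graph with maximum degree at most $\bar d$. Its edges form the candidate support of the weights, which need not be symmetric. Fix an integer $R\ge1$, and let $\mathcal N_i$ be the set of units within graph distance $R$ of $i$. Outcomes satisfy
$$
Y=\rho_0W(\zeta)Y+\mu(\zeta)+\sigma\xi,\qquad |\rho_0|<1,
$$
and the researcher observes $O_i=(x_i,Y_i)$ for each unit.

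**Assumption 2.1 (Local primitives).** The vectors $\zeta_1,\dots,\zeta_n$ are independent standard normal vectors of fixed dimension. The vector $\xi\sim N(0,I_n)$ is independent of them, and $\sigma>0$ is fixed. The covariate $x_i$ is a measurable function of $\zeta_{\mathcal N_i}$. The matrix $W$ is row-stochastic and supported on the edges. Row $i$ of $W$ and $\mu_i$ are continuously differentiable functions of $\zeta_{\mathcal N_i}$. These functions and their first derivatives are uniformly bounded.

The term $\mu_i$ collects the regression function, a control function, and any further bounded error component, which may be non-Gaussian and locally correlated. Since $W$ and $\mu$ depend on the same latent variables, the weights may be endogenous. The model of Lee (2026) has this form when its covariates and errors are generated as above.

**Assumption 2.2 (Multiplier envelope).** There are $s\in(0,1)$ and a known nonrandom matrix $\bar S\ge I_n$ such that $|(I_n-\rho_0W(\zeta))^{-1}|\le\bar S$ for all $\zeta$, and
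$$
\max_i\sum_l\bigl(\bar S_{il}^{\,s}+\bar S_{li}^{\,s}\bigr)\le C .
$$
Throughout, $a=1/s-1/2$.

For nonrandom weights, the case $s=1$ is the familiar requirement of bounded row and column sums (Kelejian and Prucha, 1998). Neither $\rho_0$ nor $W$ has to be known.

**Proposition 2.1 (Primitive envelopes).** Suppose $|\rho_0|\le\bar\rho<1$ for a known $\bar\rho$.

1. If graph balls of radius $h$ contain at most $Ce^{o(h)}$ units, uniformly in $n$, then Assumption 2.2 holds for every $s\in(0,1)$.
2. If $w_{il}\le\bar c/\deg(i)$ for a known $\bar c$ with $\bar c\bar\rho<1$, then Assumption 2.2 holds on any graph of degree at most $\bar d$, for every $s\in(0,1)$ with $(\bar c\bar\rho)^s\bar d^{\,1-s}<1$.

**Proof.** See Appendix A.1.

The first case covers the usual geographic designs with arbitrary row-stochastic weights. The second allows exponential neighborhood growth. It applies with $\bar c=1$ to equal weights, and with $\bar c=\exp(\sup g-\inf g)$ to weights proportional to $\exp(g)$ on the edges.

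### 2.2 Local Scores and Leakage

The score of unit $i$ uses the data $A_i=O_{F_i}$ on a nonrandom *footprint* $F_i\ni i$. In the SAR model I take $F_i\subseteq\mathcal N_i$. Write the score as $\psi_i(A_i;\theta,\eta)$, with target $\theta_0$ and nuisance $\eta_0$.

A *design* with $K$ fits consists of training sets $T_k$ and evaluation weights $\gamma_{ik}\ge0$, chosen independently of the data. A *learner* is any measurable rule that produces $\hat\eta_k$ from $O_{T_k}$. It may also use the graph, the design of fold $k$, and an independent random seed. The cross-fitted moment is
$$
\bar\psi_n(\theta)=\frac1{nK}\sum_{k=1}^K\sum_{i=1}^n\gamma_{ik}\,\psi_i(A_i;\theta,\hat\eta_k).
$$
Let $\bar\gamma_i=K^{-1}\sum_k\gamma_{ik}$. A partition into evaluation folds corresponds to $\gamma_{ik}\in\{0,K\}$ and $\bar\gamma_i=1$.

Let $e_i(z,\eta)$ be one coordinate of $\psi_i(z;\theta_0,\eta)-\psi_i(z;\theta_0,\eta_0)$. For nonrandom $\eta$, put $\bar e_i(\eta)=E[e_i(A_i,\eta)]$.

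**Definition 2.1 (Leakage).** The leakage is
$$
\mathcal L_n=\frac1{nK}\sum_{k=1}^K\sum_{i=1}^n\gamma_{ik}\bigl\{e_i(A_i,\hat\eta_k)-\bar e_i(\hat\eta_k)\bigr\}.
$$

Orthogonality controls the population terms $\bar e_i$. It is the task of the design to make $\mathcal L_n=o_p(n^{-1/2})$.

### 2.3 Multiscale Buffered Cross-Fitting

Give each unit nested nonrandom buffers
$$
F_i\subseteq B_i^0\subseteq B_i^1\subseteq\dots\subseteq B_i^L .
$$
Let $v_0\le\dots\le v_L$ be numbers such that, for every $i$ and $t$,
$$
\#\{j:B_j^t\cap F_i\neq\emptyset\}\le v_t,\qquad \#\{j:B_i^t\cap F_j\ne\emptyset\}\le v_t. \tag{1}
$$
In particular $|B_i^t|\le v_t$. Define the intensities
$$
\nu_t=\frac1{8v_t}\left\{\frac1{(t+1)(t+2)}+\mathbf 1\{t=L\}\right\},
\qquad
\kappa_i=\sum_{(j,t):\,B_j^t\cap F_i\ne\emptyset}\nu_t .
$$
Then $\kappa_i\le\sum_t\nu_tv_t\le1/4$.

**Definition 2.2 (Multiscale design).** Draw $K$ independent folds, each as follows.

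1. Draw $u$ uniformly on $(0,1)$. Given $u$, draw independent counts $\Pi_{jt}\sim\text{Poisson}(u\nu_t)$ for all $j$ and $t$.
2. Place $\Pi_{jt}$ copies of $B_j^t$, called *holes*. The training set $T$ consists of the units that lie in no hole.
3. Let $I$ be the set of units $i$ such that $\Pi_{iL}=1$ and no other hole meets $F_i$. Set
$$
\gamma_i=\frac{2}{\nu_L}\,e^{u\kappa_i}\,\mathbf 1\{i\in I\}.
$$

When the fold index is omitted, $(T,\gamma_i,\hat\eta)$ refers to one such fold.

**Lemma 2.1 (Balance and training size).** The multiscale design satisfies
$$
E[\gamma_i\mid u]=2u,\qquad E\gamma_i=1,\qquad\gamma_i\le21v_L,\qquad E(\bar\gamma_i-1)^2\le 21v_L/K,
$$
and $P(|T|<n/2)\le\exp\{-n/(11v_L)\}$.

**Proof.** See Appendix A.2.

Units therefore receive nearly equal total weight once $K$ is large relative to $v_L$. If $v_L=o(n)$, a fit uses at least half of the sample with high probability, however quickly neighborhoods grow.

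## 3 Asymptotics

Sections 3.1 and 3.2 apply to any joint distribution of $O=(O_1,\dots,O_n)$. The SAR structure enters from Section 3.3 onward.

### 3.1 High-Level Conditions

Fix $p,q\in(2,\infty)$ with $1/p+1/q=1/2$. For probability measures $P$ and $Q$ with densities $\pi_P$ and $\pi_Q$ relative to a common measure, define
$$
\mathsf D_p(P,Q)=\left(\int\bigl|\pi_P^{1/p}-\pi_Q^{1/p}\bigr|^p\right)^{1/p}.
$$
This is the order-$p$ version of the Hellinger distance. It is a metric bounded by $2$. Its $p$th power is an $f$-divergence, so it cannot increase under a measurable map (Liese and Vajda, 2006). Write $\mathsf D_p(A;V)$ for the distance between the joint law of $(A,V)$ and the product of its marginals. Let $A_i^*$ be a copy of $A_i$ that is independent of everything else.

**Assumption 3.1 (Single-unit dependence).** For all $i$ and $0\le t\le L$,
$$
\mathsf D_p\bigl(A_i;\,O_{(B_i^t)^c}\bigr)\le\lambda_t .
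$$
Set $\lambda_{-1}=1$.

The condition involves one footprint at a time. It allows strong dependence between large sets of units, and it does not require $\lambda_t$ to vanish for any $t$.

**Assumption 3.2 (Learner accuracy).** For every $i$,
$$
E\bigl[\gamma_i|e_i(A_i,\hat\eta)|^q\bigr]\le r^q,\qquad E\bigl[\gamma_i|e_i(A_i^*,\hat\eta)|^q\bigr]\le r^q .
$$

Up to a factor $e^{1/4}$, these are moments conditional on unit $i$ being evaluated. The first is the held-out error and the second is the error on fresh data. Theorem 4 will need only the second, in $L^2$, together with a moment envelope.

**Lemma 3.1 (Decoupling).** Let $p'=p/(p-1)$. For every function $\phi$ with finite norms on the right,
$$
\left|\int\phi\,d(Q-P)\right|\le p\,\mathsf D_p(P,Q)\bigl\{\|\phi\|_{L^{p'}(P)}+\|\phi\|_{L^{p'}(Q)}\bigr\}. \tag{2}
$$
Suppose Assumption 3.1 holds, let $V=O_{(B_i^t)^c}$, and let $f$ satisfy $E[f(A_i^*,V)\mid V]=0$. Then, for every square-integrable $g(V)$,
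$$
\bigl|E[f(A_i,V)g(V)]\bigr|\le p\lambda_t\bigl\{\|f(A_i,V)\|_{L^q}+\|f(A_i^*,V)\|_{L^q}\bigr\}\|g(V)\|_{L^2}. \tag{3}
$$

**Proof.** See Appendix A.3.

### 3.2 Leakage for Arbitrary Learners

**Theorem 1 (Leakage bound).** Under Assumptions 3.1 and 3.2, the multiscale design satisfies, for all $n$ and $K$,
$$
E|\mathcal L_n|\le20\,p\,r\left\{\frac{\Lambda}{\sqrt n}+\sqrt{\frac{v_L}{nK}}+\lambda_L\right\},
\qquad
\Lambda^2=\sum_{t=0}^L(t+1)(t+2)\,\lambda_{t-1}^2v_t .
$$

**Proof.** See Appendix A.4.

The last term is the dependence left outside the largest buffer. The middle term is simulation error from drawing finitely many folds. The first term bounds the interaction among fits that share training data.

The first term is the main point of the theorem. Each fold evaluates only about $n/v_L$ units, so bounding the folds separately would give $r\sqrt{v_L/n}$. The theorem replaces $\sqrt{v_L}$ by $\Lambda$, which stays bounded when $\lambda_{t-1}^2v_t$ decays geometrically. Buffers can then be enlarged at a cost in computation but without a loss in rate.

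### 3.3 Primitive Verification for the SAR Model

Let $N_{ij}=\mathbf 1\{j\in\mathcal N_i\}$, and define the known matrices
$$
U=\bar SN,\qquad M=NUU'.
$$
Up to a constant, $U_{lj}$ bounds the response of $Y_l$ to the innovations of unit $j$. The entry $M_{il}$ sums over all common sources of footprint $i$ and outcome $l$.

**Theorem 2 (Dependence in the SAR model).** Under Assumptions 2.1 and 2.2, for every $p\ge2$, every unit $i$, and every set $T$,
$$
\mathsf D_p(A_i;O_T)\le C\Bigl(\sum_{l\in T}M_{il}^2\Bigr)^{1/2}.
$$

**Proof.** See Appendix A.5.

The influences of distant units add in squares. This matters on rapidly growing networks, where many weak influences can have a sizable sum but a very small sum of squares.

For the rest of the paper, the multiscale design uses the buffers
$$
B_i^t=\{l:M_{il}\ge2^{-t}\}. \tag{4}
$$

**Corollary 3.1 (Leakage with $K$ fits).** Suppose Assumptions 2.1 and 2.2 hold. The buffers (4) satisfy (1) with $v_t=C_02^{st}$ for a constant $C_0$. They satisfy Assumption 3.1 with $\lambda_t=Cv_t^{-a}$, and $\Lambda\le C$ uniformly in $L$.

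For $K\ge C_0$, let $L$ be the largest level with $v_L\le K$. Then every learner satisfying Assumption 3.2 has
$$
E|\mathcal L_n|\le Cr\bigl(n^{-1/2}+K^{-a}\bigr).
$$

**Proof.** See Appendix A.6.

### 3.4 Lower Bounds

The dependence on $K$ cannot be removed, even when $\rho_0$ and $W$ are known. Take a $\bar d$-regular graph, and let $W$ be its adjacency matrix divided by $\bar d$. Suppose the graph is an expander: for some fixed $\varsigma\in(0,1)$, $\|Wy\|_2\le\varsigma\|y\|_2$ whenever $\sum_iy_i=0$. Let
$$
Y=\rho_0WY+X\beta_0+\xi,\qquad\rho_0\in(0,1),\quad\beta_0=0,\quad\xi\sim N(0,I_n).
$$
The $X_i$ are i.i.d., bounded, and independent of $\xi$, with mean zero and variance one. Consider the score
$$
\psi_i(\beta,m)=\{X_i-m(i)\}\{Y_i-\rho_0(WY)_i-X_i\beta\}. \tag{5}
$$
Its nuisance is the mean of the regressor as a function of location, with true value $m_0=0$. At $\beta_0$, the score has mean zero for every nonrandom $m$, so it has no population bias at all. Let $\hat\beta$ solve $\bar\psi_n(\beta)=0$.

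I consider all designs satisfying
$$
\min_k|T_k|\ge c_Tn,\qquad\frac1n\sum_i(\bar\gamma_i-1)^2\le\frac1{16}, \tag{6}
$$
for a fixed $c_T>0$. Subject to the bound on training size, this includes random folds, geographic blocks with arbitrary guards, and repeated splitting. By Lemma 2.1, it also includes the multiscale design with high probability when $K/v_L$ is large and $K\le n^{1/(2a)}$. For a random design, the next result is conditional on its realization.

**Theorem 3 (Required number of fits).** Let $r\in(0,1]$ and
$$
a_*=\frac{\log(\sqrt{\bar d}/\rho_0)}{2\log(1/\varsigma)} .
$$

1. For every design satisfying (6), there are two learners whose held-out and fresh-data score errors are at most $Cr$ in $L^q$, for all $i$, $k$, and finite $q$. The first has $E|\mathcal L_n|\ge crn^{-1/2}$. The second is linear in the training outcomes and has
$$
|E\mathcal L_n|\ge crK^{-a_*},\qquad\operatorname{Var}(\mathcal L_n)\le Cr^2/n .
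$$
For the second learner, $\sqrt n\,|\hat\beta-\beta_0|\to\infty$ in probability whenever $\sqrt n\,rK^{-a_*}\to\infty$.
2. For every $s\in(0,1)$ and $\epsilon>0$, there are $\bar d$, $\rho_0$, and graphs of every sufficiently large size for which Assumptions 2.1 and 2.2 hold and $a_*\le a+\epsilon$.

**Proof.** See Appendix A.7.

The worst-case leakage in these models is thus at least $cr(n^{-1/2}+K^{-a-\epsilon})$, which matches Corollary 3.1 up to $\epsilon$. The theorem limits what accuracy alone can guarantee. It does not say that every learner fails, or that many fits are needed on a lattice.

The next result shows that some condition beyond near-epoch dependence is needed. It uses the mechanism of Andrews (1984).

**Proposition 3.1 (Near-epoch dependence is insufficient).** Let $Y_i=\rho_0Y_{i-1}+\xi_i$ on a cycle, where $0<\rho_0<1/2$ and the $\xi_i$ are independent uniform signs. This field is near-epoch dependent on $\xi$ at an exponential rate. For the score (5) and every design satisfying (6), there is a learner with score errors of absolute value $r$ and $|\mathcal L_n|\ge3r/4$.

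**Proof.** See Appendix A.8.

Lee (2026) excludes such behavior by restricting the learner. Here it is excluded by the Gaussian component of the disturbance.

### 3.5 Orthogonal GMM Estimator and Variance Estimation

Let the score have fixed dimension and be affine in the target:
$$
\psi_i(A_i;\theta,\eta)=b_i(A_i,\eta)-J_i(A_i,\eta)\theta .
$$
Write $\psi_i^0=\psi_i(A_i;\theta_0,\eta_0)$.

**Assumption 3.3 (Score regularity).** Uniformly over the nuisance space, the entries of $b_i$ and $J_i$ are bounded in absolute value by a function of $A_i$ whose fourth moment is at most $C$. The oracle score $\psi_i^0$ has mean zero and depends only on the $(\zeta_j,\xi_j)$ within distance $2R$ of $i$. Moreover,
$$
\frac1n\sum_iE[J_i(A_i,\eta_0)]\to J_0,\qquad\frac1n\operatorname{Var}\Bigl(\sum_i\psi_i^0\Bigr)\to\Omega_0,
$$
where $J_0$ has full column rank and $\Omega_0$ is positive definite.

Locality in the innovations is required only at the truth. The operator-orthogonal score of Lee (2026) is affine in $\theta$. With control summaries of fixed radius, its oracle value involves only nearby covariates and the structural error. Away from the truth it contains $\{W(g)-W_0\}Y$, which can depend on innovations throughout the network.

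**Assumption 3.4 (Rates and orthogonality).** Each entry $e_i$ of $b_i(\cdot,\eta)-b_i(\cdot,\eta_0)$ and of $J_i(\cdot,\eta)-J_i(\cdot,\eta_0)$ satisfies $E[\gamma_ie_i(A_i^*,\hat\eta)^2]\le r_n^2$, where $r_n\to0$. For nonrandom $\eta$,
$$
E[\psi_i(A_i;\theta_0,\eta)]=G_i[\eta-\eta_0]+\varrho_i(\eta),
\qquad
\max_iE\bigl[\gamma_i\|\varrho_i(\hat\eta)\|_2\bigr]=o(n^{-1/2}).
$$
One of the following holds.

- **(I)** $G_i=0$ for all $i$.
- **(II)** The $G_i$ are uniformly bounded linear maps on a Hilbert space containing the nuisance errors, $E\|\hat\eta-\eta_0\|^2\le r_n^2$, and
$$
r_n\sqrt{v_L}+\sqrt n\,r_n\Bigl\|\frac1n\sum_iG_i\Bigr\|_{\rm op}\to0 .
$$

The remainder $\varrho_i$ is the usual product of nuisance errors. Case (I) is orthogonality for each unit. Case (II) requires it only approximately and on average, which is useful when units have different neighborhoods.

Let $\hat\theta$ minimize $\bar\psi_n(\theta)'\hat{\mathcal W}\bar\psi_n(\theta)$, where the symmetric matrix $\hat{\mathcal W}$ converges in probability to a positive definite $\mathcal W_0$. Define
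$$
\hat\psi_i=\frac1K\sum_k\gamma_{ik}\psi_i(A_i;\hat\theta,\hat\eta_k),
\qquad
\hat\Omega=\frac1n\sum_{i,j:\ \operatorname{dist}(i,j)\le4R}\hat\psi_i\hat\psi_j' .
$$
Put $B_0=(J_0'\mathcal W_0J_0)^{-1}J_0'\mathcal W_0$. Let $\hat B$ be its sample analogue, based on $\hat{\mathcal W}$ and $\hat J=-\partial\bar\psi_n/\partial\theta'$.

**Theorem 4 (Asymptotic linearity and normality).** Suppose Assumptions 2.1, 2.2, 3.3, and 3.4 hold for the multiscale design with buffers (4) and $v_t=C_02^{st}$. Suppose also that, for some $\delta\in(0,1)$,
$$
v_L\ge n^\delta,\qquad\sqrt n\,r_n^{1-\delta}v_L^{-a}\to0,\qquad K/v_L\to\infty. \tag{7}
$$
Then
$$
\sqrt n(\hat\theta-\theta_0)=B_0\frac1{\sqrt n}\sum_{i=1}^n\psi_i^0+o_p(1)\xrightarrow{d}N(0,B_0\Omega_0B_0'),
$$
and $\hat B\hat\Omega\hat B'\xrightarrow{p}B_0\Omega_0B_0'$.

**Proof.** See Appendix A.9.

Two choices are of particular interest.

If $r_n=o(n^{-1/4})$, take $v_L\asymp\sqrt n$ and $K\asymp\sqrt n\log n$. Condition (7) then holds for small $\delta$, because $a>1/2$. The rate in case (II) holds when $\|n^{-1}\sum_iG_i\|_{\rm op}=O(n^{-1/4})$.

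In case (I), one can instead take $v_L\asymp n^{1/(2a)}$ and $K\asymp v_L\log n$. Condition (7) then holds for every $r_n\to0$. Given the moment envelope, the learner needs only consistency and the product-rate condition, as it does with independent data.

## 4 Conclusion

For the SAR models considered here, the black-box guarantee of cross-fitting survives simultaneous feedback and endogenous weights. Its cost is the number of fits. Multiscale buffers attain leakage $r(n^{-1/2}+K^{-a})$, and expander graphs show that the exponent cannot be improved within a broad class of designs. The general bound in Theorem 1 also applies to other dependent samples once single-unit dependence has been bounded.

Several questions remain. The SAR results assume bounded degree and a known multiplier envelope, so networks with hubs and buffers chosen from the data are not covered. The lower bound does not address methods that alter the training observations or use negative evaluation weights. Learning rates for particular algorithms and the finite-sample performance of the design are also outside the scope of this paper.

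## Appendix

### A.1 Proof of Proposition 2.1

**Proof idea.** Bound the Neumann series of the multiplier term by term.

For part 1, $(W^h)_{il}$ is at most one and vanishes for $h<\operatorname{dist}(i,l)$. Hence $\bar S_{il}=\bar\rho^{\operatorname{dist}(i,l)}/(1-\bar\rho)$ is an envelope. Its $s$th powers have row and column sums at most $C\sum_he^{o(h)}\bar\rho^{sh}<\infty$.

For part 2, let $W_*$ be the row-normalized adjacency matrix and take $\bar S=\sum_{h\ge0}(\bar c\bar\rho)^hW_*^h$. The rows of $W_*^h$ sum to one. Its columns sum to at most $\bar d$, because $\deg(i)(W_*^h)_{il}=\deg(l)(W_*^h)_{li}$. Each row and column has at most $\bar d^h$ nonzero entries. By Hölder's inequality, the $s$th powers in a row or column sum to at most $\bar d^{\,s}\bar d^{\,h(1-s)}$. The inequality $(x+y)^s\le x^s+y^s$ now bounds the required sums by a geometric series with ratio $(\bar c\bar\rho)^s\bar d^{\,1-s}$. $\square$

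### A.2 Proof of Lemma 2.1

**Proof idea.** Evaluation of a unit prescribes the Poisson counts of all holes that meet its footprint.

We have $P(i\in I\mid u)=u\nu_Le^{-u\kappa_i}$. Therefore $E[\gamma_i\mid u]=2u$ and $E\gamma_i=1$. Since $\nu_L\ge1/(8v_L)$, we have $\gamma_i\le16e^{1/4}v_L\le21v_L$. It follows that $E\gamma_i^2\le21v_L$, and independence of the folds gives the bound for $\bar\gamma_i$.

The number of deleted units is at most $H=\sum_{j,t}\Pi_{jt}|B_j^t|$. Since $2^x-1\le x$ on $[0,1]$,
$$
E\bigl[2^{H/v_L}\mid u\bigr]\le\exp\Bigl\{\sum_{j,t}\nu_t|B_j^t|/v_L\Bigr\}\le\exp\{n/(4v_L)\}.
$$
Markov's inequality and $(\log2)/2-1/4>1/11$ give the last claim. $\square$

### A.3 Proof of Lemma 3.1

**Proof idea.** Factor the difference of two densities through their $p$th roots.

For $x,y\ge0$, the mean value theorem gives
$$
|x-y|\le p\,|x^{1/p}-y^{1/p}|\,(x+y)^{1/p'}.
$$
Apply this to the two densities, multiply by $|\phi|$, and use Hölder's inequality. This proves (2).

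For (3), let $Q$ be the law of $(A_i,V)$, let $P$ be the law of $(A_i^*,V)$, and take $\phi=fg$. Then $\int\phi\,dP=0$. Under either measure, $\|fg\|_{L^{p'}}\le\|f\|_{L^q}\|g\|_{L^2}$, because $1/p'=1/q+1/2$. The norm of $g$ is the same under both. $\square$

### A.4 Proof of Theorem 1

**Proof idea.** Average the fold sum over the design and test it against a function of the data. Refill the hole around an evaluated unit one level at a time. The score error is weakly correlated with the information recovered at the outer levels. The information recovered at the inner levels is small on average, because small holes are frequent and the test function has only a bounded amount of variance to lose. A martingale argument handles the remaining simulation error.

Let $\omega$ collect $u$, the counts $\Pi$, and the learner's seed for one fold. It is independent of $O$. Define
$$
f_i=e_i(A_i,\hat\eta)-\bar e_i(\hat\eta),\qquad f_i^*=e_i(A_i^*,\hat\eta)-\bar e_i(\hat\eta),\qquad\Xi=\sum_i\gamma_if_i,
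$$
and
$$
\mathsf r_i(\omega)=E[|f_i|^q\mid\omega]^{1/q}+E[|f_i^*|^q\mid\omega]^{1/q}.
$$
By Jensen's inequality, the conditional $L^q$ norm of $\bar e_i(\hat\eta)$ is at most that of $e_i(A_i^*,\hat\eta)$. Weighting by $\gamma_i$ defines a probability measure, so Assumption 3.2 gives
$$
E[\gamma_i\mathsf r_i^2]\le16r^2,\qquad E[\gamma_i\mathsf r_i]\le4r. \tag{A.1}
$$

**Step 1: the variance lost to additional holes.** Fix a function $g$ of $O$ with $\|g\|_{L^2}=1$. For a nonrandom set $T$, let $g_T=E[g\mid O_T]$. Let $T(\Pi)$ be the training set generated by the counts $\Pi$, and let $\mathbf e_{it}$ be the count array with a single one in position $(i,t)$. For each fixed array $\Pi$, define
$$
\Phi(\Pi)=\|g_{T(\Pi)}\|_{L^2}^2\in[0,1],\qquad\nabla_{it}(\Pi)=\Phi(\Pi)-\Phi(\Pi+\mathbf e_{it})\ge0 .
$$
Differentiating the Poisson probabilities gives
$$
-\frac{d}{du}E[\Phi(\Pi)\mid u]=\sum_{i,t}\nu_tE[\nabla_{it}(\Pi)\mid u].
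$$
Integrate over $u\in(0,1)$. With $\vartheta_t=\sum_iE[\nabla_{it}(\Pi)]$, this yields
$$
\sum_{t=0}^L\nu_t\vartheta_t\le1. \tag{A.2}
$$

On the event $i\in I$, put $\Pi^{-i}=\Pi-\mathbf e_{iL}$. We have $\gamma_i\le(2e^{1/4}/\nu_L)\mathbf 1\{\Pi_{iL}=1\}$ and $P(\Pi_{iL}=1\mid u)=u\nu_LP(\Pi_{iL}=0\mid u)$. Conditional independence of the counts therefore gives
$$
E[\gamma_i\nabla_{it}(\Pi^{-i})]\le2e^{1/4}E\bigl[u\mathbf 1\{\Pi_{iL}=0\}\nabla_{it}(\Pi)\bigr]\le3E[\nabla_{it}(\Pi)]. \tag{A.3}
$$

**Step 2: refilling one hole.** Condition on $\omega$ and take $i\in I$. Define
$$
T^{-1}=T(\Pi^{-i}),\qquad T^t=T^{-1}\setminus B_i^t=T(\Pi^{-i}+\mathbf e_{it}),\quad0\le t\le L .
$$
These sets decrease in $t$, and $T^L$ is the actual training set. No other hole meets $F_i$, so $F_i\subseteq T^{-1}$. Thus $f_i$ is a function of $O_{T^{-1}}$, and
$$
E[f_ig\mid\omega]=\sum_{t=0}^LE\bigl[f_i(g_{T^{t-1}}-g_{T^t})\mid\omega\bigr]+E[f_ig_{T^L}\mid\omega].
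$$
Since conditional expectations are orthogonal projections,
$$
\|g_{T^{t-1}}-g_{T^t}\|_{L^2}^2\le\|g_{T^{-1}}\|_{L^2}^2-\|g_{T^t}\|_{L^2}^2=\nabla_{it}(\Pi^{-i}).
$$

For $t=0$, apply the Cauchy–Schwarz inequality. For $t\ge1$, both $\hat\eta$ and $g_{T^{t-1}}-g_{T^t}$ are functions of the data outside $B_i^{t-1}$, so (3) applies at level $t-1$. For the final term, (3) applies at level $L$. Hence
$$
|E[f_ig\mid\omega]|\le p\,\mathsf r_i\Bigl\{\sum_{t=0}^L\lambda_{t-1}\nabla_{it}(\Pi^{-i})^{1/2}+\lambda_L\Bigr\}.
$$
Multiply by $\gamma_i$, sum over $i$, and take expectations. The Cauchy–Schwarz inequality, (A.1), and (A.3) give
$$
|E[\Xi g]|\le4pr\sqrt{3n}\sum_t\lambda_{t-1}\vartheta_t^{1/2}+4pnr\lambda_L .
$$
By (A.2) and the definition of $\nu_t$,
$$
\sum_t\lambda_{t-1}\vartheta_t^{1/2}\le\Bigl(\sum_t\lambda_{t-1}^2/\nu_t\Bigr)^{1/2}\le\sqrt8\,\Lambda .
$$
Taking the supremum over $g$ proves
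$$
\|E[\Xi\mid O]\|_{L^2}\le20pr\sqrt n\,\Lambda+4pnr\lambda_L. \tag{A.4}
$$

**Step 3: simulation error.** Condition on $\omega$. For $i\in I$, let $\mathcal F_i$ be generated by $O_T$ and by the $A_j$ with $j\in I$ and $j<i$. The hole $B_i^L$ does not meet the footprint of any other member of $I$. Thus $\mathcal F_i$ involves only data outside $B_i^L$.

Put $d_i=E[f_i\mid\mathcal F_i,\omega]$. Inequality (3), with $d_i$ as the test function, gives $E[d_i^2\mid\omega]^{1/2}\le p\lambda_L\mathsf r_i$. Write
$$
\Xi=\Xi^{(1)}+\Xi^{(2)},\qquad\Xi^{(1)}=\sum_{i\in I}\gamma_i(f_i-d_i),\qquad\Xi^{(2)}=\sum_{i\in I}\gamma_id_i .
$$
Given $\omega$, the terms of $\Xi^{(1)}$ are martingale differences. Lemma 2.1 and (A.1) imply
$$
E[(\Xi^{(1)})^2]\le\sum_iE[\gamma_i^2\mathsf r_i^2]\le336\,v_Lnr^2,\qquad E|\Xi^{(2)}|\le4pnr\lambda_L .
$$

Restoring the fold index,
$$
nK\mathcal L_n=K\,E[\Xi\mid O]+\sum_k\bigl\{\Xi_k^{(1)}-E[\Xi^{(1)}\mid O]\bigr\}+\sum_k\bigl\{\Xi_k^{(2)}-E[\Xi^{(2)}\mid O]\bigr\}.
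$$
Given $O$, the folds are i.i.d. The first sum therefore has $L^2$ norm at most $19r\sqrt{Kv_Ln}$. The second has $L^1$ norm at most $8pKnr\lambda_L$. Combine these bounds with (A.4) and divide by $nK$. $\square$

### A.5 Proof of Theorem 2

**Proof idea.** Join the joint law to the product of its marginals by two paths. The first removes the conditional covariance of the outcomes given $\zeta$. The second rotates the latent variables until the two sets of outcomes use independent copies. Gaussian integration by parts shows that an intermediate unit contributes only through the product of its effects on the two sets.

Write $F=F_i$, and let $F^+$ and $T^+$ be the sets of units within distance $R$ of $F$ and $T$. Put
$$
\varepsilon^2=\sum_{l\in T}M_{il}^2,\qquad\chi_j=\sum_{k\in F}U_{kj}.
$$
Since $F\subseteq\mathcal N_i$, we have $(U\chi)_l\le M_{il}$. Since $U\ge N$, we also have $\chi_j\ge1$ on $F^+$ and
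$$
\sum_{j\in T^+}\chi_j^2\le\sum_{l\in T}\sum_{j\in\mathcal N_l}\chi_j^2\le\|(U\chi)_T\|_2^2\le\varepsilon^2. \tag{A.5}
$$
If $F^+$ meets $T^+$, these inequalities give $\varepsilon\ge1$, and the claim follows from $\mathsf D_p\le2$. Assume from now on that the two sets are disjoint, and let $\mathcal J$ contain the remaining units. The variables $A_i$ and $O_T$ are functions of $(\zeta_{F^+},Y_F)$ and $(\zeta_{T^+},Y_T)$, respectively. It is enough to bound $\mathsf D_p$ for these two larger vectors.

**Step 1: Gaussian scores.** Let $S=(I_n-\rho_0W)^{-1}$. Given $\zeta$, the vector $Y$ is normal with mean $\mathsf m=S\mu$ and covariance $\Sigma=\sigma^2SS'$. Assumption 2.2 bounds the absolute row and column sums of $S$. Hence $\|S\|_{\rm op}$ and the entries of $\mathsf m$ are bounded. Also $\|I_n-\rho_0W\|_{\rm op}\le1+\sqrt{\bar d}$. Thus $\Sigma$ and its principal submatrices have eigenvalues in a fixed interval $[c,C]$.

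Let $\partial_\alpha$ denote differentiation in $\zeta$ along $\alpha=(\alpha_j)_j$, and let $|\alpha|$ be the vector with entries $\|\alpha_j\|_2$. Then
$$
\partial_\alpha\mathsf m=\rho_0S(\partial_\alpha W)\mathsf m+S\,\partial_\alpha\mu,
\qquad
\partial_\alpha\Sigma=\rho_0S(\partial_\alpha W)\Sigma+\rho_0\{S(\partial_\alpha W)\Sigma\}' .
$$
By Assumption 2.1, both $|\partial_\alpha\mu_k|$ and the absolute sum of row $k$ of $\partial_\alpha W$ are at most $C(N|\alpha|)_k$. Row $l$ of $S\,\partial_\alpha W$ therefore has absolute sum at most $C(U|\alpha|)_l$. For every set $D$, it follows that
$$
\|\partial_\alpha\mathsf m_D\|_2+\|\partial_\alpha\Sigma_{DD}\|_F\le C\|(U|\alpha|)_D\|_2 .
$$

The score of a normal family with mean derivative $\dot{\mathsf m}$ and covariance derivative $\dot\Sigma$ is a centered polynomial of degree at most two. Its variance is
$$
\dot{\mathsf m}'\Sigma^{-1}\dot{\mathsf m}+\tfrac12\operatorname{tr}\{(\Sigma^{-1}\dot\Sigma)^2\}.
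$$
For Gaussian polynomials of degree at most two, the $L^p$ norm is bounded by a constant depending only on $p$ times the $L^2$ norm (Janson, 1997, Theorem 5.10). Let $\varphi_D(\cdot\mid\zeta)$ be the conditional density of $Y_D$. We obtain, for every $\zeta$,
$$
\|\partial_\alpha\log\varphi_D\|_{L^p(\varphi_D)}\le C\|(U|\alpha|)_D\|_2. \tag{A.6}
$$
In particular, if $\partial_j$ denotes the gradient in $\zeta_j$, then
$$
\bigl\|\,\|\partial_j\log\varphi_F\|_2\bigr\|_{L^p(\varphi_F)}\le C\chi_j. \tag{A.7}
$$

**Step 2: the length of a path.** Let $\pi_\tau$ be a continuously differentiable path of positive densities. Suppose $\partial_\tau\log\pi_\tau$ is the conditional expectation of a variable $Z_\tau$ given a draw from $\pi_\tau$. The identity $\partial_\tau\pi_\tau^{1/p}=p^{-1}\pi_\tau^{1/p}\partial_\tau\log\pi_\tau$, together with the inequalities of Minkowski and Jensen, gives
$$
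\mathsf D_p(\pi_{\tau_0},\pi_{\tau_1})\le\frac1p\int_{\tau_0}^{\tau_1}\|Z_\tau\|_{L^p}\,d\tau. \tag{A.8}
$$
Below, densities are taken relative to the Gaussian law of $(\zeta_{F^+},\zeta_{T^+})$ and Lebesgue measure for $(y_F,y_T)$. For fixed $n$ and $(y_F,y_T)$, the conditional normal densities and their first derivatives are bounded. This justifies the differentiations under the integral and the integration by parts that follow.

**Step 3: removing the conditional covariance.** Given $\zeta$, multiply the cross-covariance $\Sigma_{FT}$ by $1-\tau$, for $0\le\tau\le1$. The resulting covariance is a convex combination of the original matrix and its block diagonal. Its eigenvalues therefore remain in $[c,C]$. The conditional score has $L^p$ norm at most
$$
C\|\Sigma_{FT}\|_F\le C\Bigl\{\sum_{l\in T}\Bigl(\sum_{k\in F}(\bar S\bar S')_{kl}\Bigr)^2\Bigr\}^{1/2}\le C\varepsilon .
$$
By (A.8), this path has length at most $C\varepsilon$. At its endpoint, $Y_F$ and $Y_T$ are independent given $\zeta$.

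**Step 4: separating the latent variables.** Let $\tilde\zeta$ be an independent copy of $\zeta$. For $0\le\tau\le\pi/2$, put
$$
\zeta^\tau=\zeta\cos\tau+\tilde\zeta\sin\tau,\qquad\dot\zeta=-\zeta\sin\tau+\tilde\zeta\cos\tau .
$$
These are independent standard normal vectors, and $\zeta=\zeta^\tau\cos\tau-\dot\zeta\sin\tau$. Define
$$
\zeta^{(1)}=(\zeta_{F^+},\zeta_{\mathcal J},\zeta^\tau_{T^+}),\qquad\zeta^{(2)}=(\zeta^\tau_{F^+},\zeta^\tau_{\mathcal J},\zeta_{T^+}).
$$
Given $(\zeta,\tilde\zeta)$, draw $y_F$ from $\varphi_F(\cdot\mid\zeta^{(1)})$ and, independently, $y_T$ from $\varphi_T(\cdot\mid\zeta^{(2)})$. The density of $(\zeta_{F^+},y_F,\zeta_{T^+},y_T)$ is
$$
\pi_\tau=E\bigl[\varphi_F(y_F\mid\zeta^{(1)})\,\varphi_T(y_T\mid\zeta^{(2)})\bigm|\zeta_{F^+},\zeta_{T^+}\bigr],
$$
where $(y_F,y_T)$ is held fixed in the expectation. At $\tau=0$ this is the endpoint of Step 3. At $\tau=\pi/2$ it is the required product of marginals.

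Differentiating in $\tau$ gives a term $\varphi_T\,\dot\zeta_j'\partial_j\varphi_F$ for each $j\in T^+$, and a term $\varphi_F\,\dot\zeta_j'\partial_j\varphi_T$ for each $j\in F^+\cup\mathcal J$. For $j\in\mathcal J$, integrate by parts in $\dot\zeta_j$ while holding $\zeta_j^\tau$ fixed. Only $\varphi_F$ then depends on $\dot\zeta_j$, so
$$
E\bigl[\varphi_F\,\dot\zeta_j'\partial_j\varphi_T\bigm|\zeta_{F^+},\zeta_{T^+}\bigr]
=-\sin\tau\;E\bigl[(\partial_j\varphi_F)'\partial_j\varphi_T\bigm|\zeta_{F^+},\zeta_{T^+}\bigr].
$$
Thus (A.8) applies with
$$
Z_\tau=\sum_{j\in T^+}\dot\zeta_j'\,\partial_j\log\varphi_F+\partial_\alpha\log\varphi_T,
\qquad
\alpha_j=\begin{cases}\dot\zeta_j,&j\in F^+,\\-\sin\tau\;\partial_j\log\varphi_F,&j\in\mathcal J,\\0,&j\in T^+.\end{cases}
$$

The vector $\dot\zeta_{T^+}$ is independent of $(\zeta^{(1)},y_F)$. Given the latter variables, the first sum in $Z_\tau$ is centered normal with variance $\sum_{j\in T^+}\|\partial_j\log\varphi_F\|_2^2$. Minkowski's inequality in $L^{p/2}$, (A.7), and (A.5) bound its $L^p$ norm by $C\varepsilon$.

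For the second term, condition on $(\zeta,\tilde\zeta,y_F)$. The direction $\alpha$ is then fixed, and $y_T$ has density $\varphi_T(\cdot\mid\zeta^{(2)})$, so (A.6) applies. Moreover $\bigl\|\,\|\alpha_j\|_2\bigr\|_{L^p}\le C\chi_j$ for all $j$. This follows from (A.7) on $\mathcal J$ and from $\chi_j\ge1$ on $F^+$. Two applications of Minkowski's inequality give
$$
\|\partial_\alpha\log\varphi_T\|_{L^p}\le C\Bigl(\sum_{l\in T}\|(U|\alpha|)_l\|_{L^p}^2\Bigr)^{1/2}\le C\|(U\chi)_T\|_2\le C\varepsilon .
$$
The second path therefore also has length at most $C\varepsilon$. The triangle inequality completes the proof. $\square$

### A.6 Proof of Corollary 3.1

**Proof idea.** Summability of $s$th powers limits both the number of large entries of $M$ and the sum of squares of its small entries.

Since $(x+y)^s\le x^s+y^s$, bounded row and column sums of $s$th powers are preserved under products of nonnegative matrices. Both $\bar S$ and $N$ have this property, and so does $M$. Each row and each column of $M$ therefore has at most $C2^{st}$ entries of size at least $2^{-t}$. Footprints have bounded size, and each unit belongs to a bounded number of them. This proves (1) with $v_t=C_02^{st}$. For $l\in\mathcal N_i$ we have $M_{il}\ge(UU')_{ll}\ge1$, so $F_i\subseteq B_i^0$.

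Next,
$$
\sum_{l\notin B_i^t}M_{il}^2\le2^{-(2-s)t}\sum_lM_{il}^s\le C2^{-(2-s)t}.
$$
Theorem 2 gives Assumption 3.1 with $\lambda_t$ a constant multiple of $2^{-(1-s/2)t}$, and hence of $v_t^{-a}$. Consequently $\lambda_{t-1}^2v_t\le C2^{-2(1-s)t}$, so $\Lambda\le C$. The stated choice of $L$ has $K/2\le v_L\le K$. The leakage bound follows from Theorem 1. $\square$

### A.7 Proof of Theorem 3

**Proof idea.** On an expander, a random walk of length of order $\log K$ from a typical unit has a substantial chance of ending in each of the $K$ training sets. Averaging training outcomes along these walks recovers part of that unit's error.

Let $\bar m_i=K^{-1}\sum_k\gamma_{ik}\hat m_k(i)$. For the score (5),
$$
e_i(A_i,m)=-m(i)\xi_i,\qquad\mathcal L_n=-\frac1n\sum_i\bar m_i\xi_i .
$$
Condition (6) implies that the mean and the root mean square of the $\bar\gamma_i$ both lie in $[3/4,5/4]$. It also implies that at most $n/4$ units have $\bar\gamma_i<1/2$.

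**Part 1.** The constant learner $\hat m_k\equiv r$ makes $\mathcal L_n$ centered normal with variance at least $9r^2/(16n)$. This gives the first bound.

For the second learner, let $h$ be the smallest positive integer with $K\varsigma^{2h}\le c_T^2/2$. Define
$$
\hat m_k(i)=r\,\frac{\sum_{l\in T_k}(W^h)_{il}Y_l}{\bigl\{\sum_{l\in T_k}(W^h)_{il}^2\bigr\}^{1/2}},
$$
with $0/0=0$. Here $Y=S\xi$, where $S=\sum_{j\ge0}\rho_0^jW^j$ and $\|S\|_{\rm op}\le(1-\rho_0)^{-1}$. Thus $\hat m_k(i)$ is a linear form in $\xi$ whose coefficient vector has norm at most $Cr$. Hölder's inequality gives both $L^q$ bounds on the score error.

The matrix $W$ is symmetric, $S\ge\rho_0^hW^h$, and each row of $W^h$ has at most $\bar d^h$ nonzero entries. Therefore
$$
E[\hat m_k(i)\xi_i]\ge r\rho_0^h\Bigl\{\sum_{l\in T_k}(W^h)_{il}^2\Bigr\}^{1/2}\ge r\Bigl(\frac{\rho_0}{\sqrt{\bar d}}\Bigr)^h(W^h\mathbf 1_{T_k})_i\ge0. \tag{A.9}
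$$
The expansion property gives
$$
\Bigl\|W^h\mathbf 1_{T_k}-\frac{|T_k|}{n}\mathbf 1\Bigr\|_2^2\le\frac{n\varsigma^{2h}}4 .
$$
For each $k$, at most $n\varsigma^{2h}/c_T^2\le n/(2K)$ units can then have $(W^h\mathbf 1_{T_k})_i<c_T/2$. It follows that at least $n/4$ units satisfy both $\bar\gamma_i\ge1/2$ and $(W^h\mathbf 1_{T_k})_i\ge c_T/2$ for every $k$. Summing (A.9) yields
$$
-E\mathcal L_n\ge\frac{c_Tr}{16}\Bigl(\frac{\rho_0}{\sqrt{\bar d}}\Bigr)^h\ge crK^{-a_*},
$$
because $h\le1+\log(2K/c_T^2)/\{2\log(1/\varsigma)\}$.

We can write $\mathcal L_n=-\xi'\mathsf Q\xi$, where row $i$ of $\mathsf Q$ has norm at most $Cr\bar\gamma_i/n$. Hence $\operatorname{Var}(\mathcal L_n)\le2\|\mathsf Q\|_F^2\le Cr^2/n$.

Finally,
$$
\hat\beta=\frac{n^{-1}\sum_i\bar\gamma_iX_i\xi_i+\mathcal L_n}{n^{-1}\sum_i\bar\gamma_iX_i^2-n^{-1}\sum_i\bar m_iX_i}.
$$
The $X_i$ are independent of $\xi$, and so of the $\bar m_i$. By Chebyshev's inequality, the denominator is $n^{-1}\sum_i\bar\gamma_i+O_p(n^{-1/2})$ and the numerator is $E\mathcal L_n+O_p(n^{-1/2})$. The stated divergence follows.

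**Part 2.** Fix an even $\bar d\ge10$. Friedman (2008) shows that, for every $\epsilon'>0$, all nontrivial adjacency eigenvalues of a random $\bar d$-regular graph are at most $2\sqrt{\bar d-1}+\epsilon'$ in absolute value with probability tending to one. Graphs with $\varsigma=3/\sqrt{\bar d}$ therefore exist for all large $n$.

Take $\rho_0=\frac12\bar d^{-(1/s-1)}$ and $\bar S=S$. Assumption 2.1 holds with $\mu=0$ and $R=1$. Assumption 2.2 holds because $S$ is symmetric and
$$
\sum_lS_{il}^s\le\sum_{j\ge0}\rho_0^{sj}\bar d^{\,(1-s)j}=\sum_{j\ge0}2^{-sj}.
$$
For these choices,
$$
a_*=\frac{a\log\bar d+\log2}{\log(\bar d/9)},
$$
which is at most $a+\epsilon$ when $\bar d$ is large. $\square$

### A.8 Proof of Proposition 3.1

**Proof idea.** A single outcome encodes every innovation.

With indices taken modulo $n$,
$$
Y_l=(1-\rho_0^n)^{-1}\sum_{h=0}^{n-1}\rho_0^h\xi_{l-h}.
$$
Truncating the sum at lag $h$ changes it by at most $C\rho_0^h$, which gives exponential near-epoch dependence. If two sign vectors first differ at lag $h$, their sums differ by at least $2\rho_0^h\{1-\rho_0/(1-\rho_0)\}>0$. Any one training outcome therefore determines $\xi$. The learner $\hat m_k(i)=r\xi_i$ has score errors of absolute value $r$, and $\mathcal L_n=-rn^{-1}\sum_i\bar\gamma_i\le-3r/4$. $\square$

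### A.9 Proof of Theorem 4

**Proof idea.** Convert the fresh-data $L^2$ rate into Assumption 3.2 and apply Theorem 1. The randomness of the folds makes average orthogonality sufficient. The remaining arguments concern the locally dependent oracle score.

**Step 1: leakage.** Choose $p\ge4/\delta$ with $a\delta p/4>1/2$, and let $1/q=1/2-1/p$. By Corollary 3.1, Assumption 3.1 holds with $\lambda_L=Cv_L^{-a}\to0$ and $\Lambda\le C$.

Let $e_i$ be any entry in Assumption 3.4. Under the probability measure weighted by $\gamma_i$, let $\mathsf x$ be the larger of the $L^2$ norms of $e_i(A_i,\hat\eta)$ and $e_i(A_i^*,\hat\eta)$. The envelope bounds both $L^4$ norms. By interpolation, both $L^q$ norms are at most $C\mathsf x^{1-4/p}$.

Under the weighted measure, $\omega$ remains independent of the data, and $\hat\eta$ is a function of $\omega$ and $V=O_{(B_i^L)^c}$. The laws of $(\omega,A_i,V)$ and $(\omega,A_i^*,V)$ are within distance $\lambda_L$. Apply (2) to $\phi=e_i^2$, using $\|e_i^2\|_{L^{p'}}\le\|e_i\|_{L^2}\|e_i\|_{L^q}$. This gives
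$$
\mathsf x^2\le r_n^2+C\lambda_L\mathsf x^{2-4/p},\qquad\text{and hence}\qquad\mathsf x\le C\bigl(r_n+\lambda_L^{p/4}\bigr)\to0. \tag{A.10}
$$
Each coordinate of the score error is a fixed linear combination of such entries. For large $n$, Assumption 3.2 therefore holds with $r=C(r_n^{1-\delta}+\lambda_L^{p/4-1})\to0$. Theorem 1 and (7) imply
$$
\sqrt n\,E|\mathcal L_n|\le C\bigl(r+\sqrt n\,r_n^{1-\delta}\lambda_L+\sqrt n\,\lambda_L^{p/4}\bigr)\to0 .
$$

**Step 2: population terms.** The remainders $\varrho_i$ contribute $o_p(n^{-1/2})$ to $\bar\psi_n(\theta_0)$ by Markov's inequality. In case (I) there is no other population term.

In case (II), work with one coordinate and identify each $G_i$ with its representer in the Hilbert space. If $j\ne i$ and either $B_i^L$ meets $F_j$ or $B_j^L$ meets $F_i$, then $\gamma_i\gamma_j=0$ and $|\operatorname{Cov}(\gamma_i,\gamma_j\mid u)|\le4$. For each $i$, there are at most $2v_L$ such $j$.

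For any other $j\ne i$, let $\kappa_{ij}$ be the total intensity of the buffers that meet both footprints. Then
$$
P(i,j\in I\mid u)=(u\nu_L)^2e^{-u(\kappa_i+\kappa_j-\kappa_{ij})},
$$
so
$$
0\le\operatorname{Cov}(\gamma_i,\gamma_j\mid u)=4u^2(e^{u\kappa_{ij}}-1)\le8\kappa_{ij}.
$$
By (1), $\sum_j\kappa_{ij}\le\kappa_iv_L$. Also $E[\gamma_i^2\mid u]\le42v_L$ and $E[\gamma_i\mid u]=2u$. Combining these bounds,
$$
E\Bigl\|\sum_i\gamma_iG_i\Bigr\|^2\le4\Bigl\|\sum_iG_i\Bigr\|^2+Cnv_L .
$$
The Cauchy–Schwarz inequality now gives
$$
E\Bigl|\frac1n\sum_i\gamma_iG_i[\hat\eta-\eta_0]\Bigr|\le Cr_n\Bigl\{\Bigl\|\frac1n\sum_iG_i\Bigr\|+\sqrt{v_L/n}\Bigr\}=o(n^{-1/2}).
$$
Averaging over folds preserves this bound.

**Step 3: oracle reduction.** The oracle scores are centered and independent of the design. Joining units within distance $4R$ gives a dependency graph for them with bounded degree. By Lemma 2.1,
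$$
E\Bigl\|\frac1n\sum_i(\bar\gamma_i-1)\psi_i^0\Bigr\|_2^2\le\frac C{n^2}\sum_iE(\bar\gamma_i-1)^2\le\frac{Cv_L}{nK}=o(n^{-1}).
$$
Together with Steps 1 and 2, this proves
$$
\bar\psi_n(\theta_0)=\frac1n\sum_i\psi_i^0+o_p(n^{-1/2}). \tag{A.11}
$$

**Step 4: Jacobian and limit law.** For each entry $e_i$, the folds are i.i.d. given $O$. Also $E[\gamma_ie_i\mid O]^2\le E[\gamma_ie_i^2\mid O]$, because $E[\gamma_i\mid O]=1$. Hence, by (A.10),
$$
E\Bigl\{\frac1K\sum_k\gamma_{ik}e_i(A_i,\hat\eta_k)\Bigr\}^2\le\mathsf x^2\Bigl(1+\frac{21v_L}K\Bigr)\to0
$$
uniformly in $i$. Let $\hat b_i$ and $\hat J_i$ be the weighted fold averages of $b_i(A_i,\hat\eta_k)$ and $J_i(A_i,\hat\eta_k)$. Since $E(\bar\gamma_i-1)^2\to0$ uniformly as well,
$$
\max_iE\bigl\{\|\hat b_i-b_i(A_i,\eta_0)\|_2^2+\|\hat J_i-J_i(A_i,\eta_0)\|_F^2\bigr\}\to0. \tag{A.12}
$$

Fix a level $t$. By (3), entries of $J_i(A_i,\eta_0)$ and $J_j(A_j,\eta_0)$ have covariance at most $C\lambda_t$ in absolute value unless $F_j$ meets $B_i^t$. There are at most $v_t$ exceptions for each $i$. Each entry of $n^{-1}\sum_iJ_i(A_i,\eta_0)$ thus has variance at most $C(v_t/n+\lambda_t)$. Let $n\to\infty$ and then $t\to\infty$. With (A.12), this gives $\hat J\xrightarrow{p}J_0$ and $\hat B\xrightarrow{p}B_0$.

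Because the score is affine, $\hat\theta-\theta_0=\hat B\bar\psi_n(\theta_0)$ with probability tending to one. Equation (A.11) gives the linear representation. A normalized sum of centered variables is asymptotically standard normal if the variables have bounded third moments, a dependency graph of bounded degree, and total variance of order $n$ (Chen and Shao, 2004, Theorem 2.7). The Cramér–Wold device gives the stated limit law.

**Step 5: variance estimation.** Consistency of $\hat\theta$ and (A.12) imply $n^{-1}\sum_i\|\hat\psi_i-\psi_i^0\|_2^2=o_p(1)$. Each unit enters a bounded number of terms of $\hat\Omega$. By the Cauchy–Schwarz inequality, replacing $\hat\psi_i$ by $\psi_i^0$ changes $\hat\Omega$ by $o_p(1)$. The resulting matrix has mean $n^{-1}\operatorname{Var}(\sum_i\psi_i^0)$. Its entries have variance $O(1/n)$, by local dependence and the fourth-moment bound. Thus $\hat\Omega\xrightarrow{p}\Omega_0$, which completes the proof. $\square$
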